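# RESIDUAL-VARIANCE-ADAPTIVE DECENTRALIZED OPTIMIZATION: OPTIMAL RATES BELOW $\varepsilon^{-3}$ FROM FRESH SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cumulative variance of an optimization trajectory is the trace of a covariance: that of the noise one sample would produce at all the iterates. We show that the $k$ largest eigenvalues of this covariance, identified in hindsight, can be removed from the convergence guarantee, and we determine the cost of removing them. Our estimator draws fresh samples, evaluates them at a few earlier iterates, and learns to predict their noise at the current one. It assumes bounded centered noise and needs no knowledge of the spectrum. With gradient tracking, it gives a decentralized method that requires neither the smoothness constant nor the spectral gap. Under mean-square smoothness, the method always finds an $\varepsilon$-stationary point with $\widetilde O(\varepsilon^{-3})$ samples per node. It uses only $\widetilde O(\varepsilon^{-5/2})$ when the noise along its trajectory is close to a fixed rank, even if that noise never decays. Lower bounds for all randomized fresh-sample algorithms match our single-node bounds up to logarithms, jointly in rank, residual variance, noise bound, smoothness and accuracy. Without mean-square smoothness, the optimal fixed-rank exponent is $3$ in place of $4$.

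## 1 INTRODUCTION

Stochastic gradient noise depends on the point at which it is observed. Anonymous (2027) uses this fact to bound the error of a decentralized STORM method by the cumulative variance $\mathcal V_T$ of its own trajectory. The bound reaches the noiseless rate when $\mathcal V_T$ stays bounded, and gives complexity $\widetilde O(\varepsilon^{-4})$ when the noise persists. The best general complexity under the same assumptions is $O(\varepsilon^{-3})$.

Cumulative variance charges for noise at every step, even when the same source of randomness is responsible each time. The persistent-noise experiment of Anonymous (2027) is an example. There $\mathcal V_T$ grows linearly, although the same twenty random signs generate a sample's noise at every point. This suggests a question: *How much of the cumulative variance must an algorithm pay for, if it uses only fresh samples and knows nothing about the structure of the noise?*

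There are three obstacles. The relevant structure belongs to a trajectory that has not yet been generated. The map from past noise to present noise changes at every step and may depend on rare samples. Finally, past noise is not observed, because the true past gradients are unknown and the trajectory can adapt to errors in their estimates. Our contributions are:

- **Estimation governed by residual variance.** For any adaptively chosen sequence of points, we estimate all the gradients at a cost governed by $\mathcal V_T^{(k)}$, the cumulative variance outside the top $k$ principal components. One run satisfies the bound for all $k$ simultaneously (Theorem 1).

- **Decentralized convergence.** We obtain expected gradient norm $O(T^{-1/2})$ after $T$ iterations of neighbor communication. Each node's sample count adapts to its own noise spectrum (Theorem 2).

- **Matching lower bounds.** We determine the minimax sample complexity for noise with $k$ principal components and residual variance $\tau$ (Theorem 3). For exact rank $k$, noise bound $K$, mean-square smoothness $L$, initial gap $\Delta$ and small $\varepsilon$, it is
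$$\widetilde\Theta\big(L\Delta\,K^{1/2}k^{1/4}\varepsilon^{-5/2}\big).$$

## 2 RELATED WORK

### 2.1 Variance Reduction and Noise Adaptivity

SPIDER, STORM and PAGE attain the exponent $3$ (Fang et al., 2018; Cutkosky & Orabona, 2019; Li et al., 2021). Adaptive versions reduce the knowledge required (Levy et al., 2021; Jiang et al., 2026). Decentralized versions sharpen the dependence on the network and on node variances (Xin et al., 2021; Chen et al., 2026). For persistent state-dependent noise, these guarantees keep the exponent $3$.

We use PAGE's random refreshes and the stepsize of Ward et al. (2019). Our regression data extend the two-sample proxy of Anonymous (2027) to several points, and our network argument follows that paper's use of logarithmic budgets.

### 2.2 Learned Control Variates

Regression control variates are classical; see Portier & Segers (2019). Boyaval & Lelièvre (2010) build them from the same sample evaluated at selected parameter values, which is the precedent for our anchors. Nobile et al. (2025) accelerate strongly convex optimization using a known sampling density and a prescribed approximation space. Jadbabaie et al. (2022) exploit low rank in a stored dataset, under strong convexity and conditioning assumptions. Here the objective is nonconvex, the sampling law and subspace are unknown, and samples are discarded after use.

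Our anchor selection is a form of online ridge-leverage sampling (Cohen et al., 2016). Lemma A.1 uses the standard energy inequality for least mean squares (Cesa-Bianchi et al., 1996; Hassibi et al., 1996).

### 2.3 Lower Bounds

Arjevani et al. (2023) prove the exponents $4$ and $3$ under bounded variance, using the chain method of Carmon et al. (2020) and rare informative samples. Their noise has rank one, but its magnitude grows as $\varepsilon\to0$. A variance bound therefore cannot replace bounded noise in our results. Peng et al. (2026) obtain finite-sum lower bounds by spreading each hidden direction over many components. Our construction combines these two devices.

## 3 PRELIMINARIES

### 3.1 Problem Formulation and Notation

We minimize $F=n^{-1}\sum_{i=1}^n f_i$ over $\mathbb R^p$. Node $i$ has a jointly measurable oracle $g_i(x;\xi)$ with $\xi\sim\mathcal D_i$, and its noise is $\delta_i(x;\xi)=g_i(x;\xi)-\nabla f_i(x)$. We do not require $g_i(\cdot;\xi)$ to be a gradient field. We drop $i$ when discussing one node. Bars on node variables denote node averages, and $\widetilde O,\widetilde\Theta$ hide logarithmic factors.

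### 3.2 Assumptions

**Assumption 3.1 (Smoothness).** One of the following holds, and the exponent $a$ records which.

- Case $a=1$: each $\nabla f_i$ is $L$-Lipschitz.
- Case $a=1/2$: $\mathbb E\|g_i(x;\xi)-g_i(y;\xi)\|^2\le L^2\|x-y\|^2$ for all $i,x,y$.

**Assumption 3.2 (Fresh samples and bounded noise).** For every $x$, $\mathbb E\,\delta_i(x;\xi)=0$ and $\|\delta_i(x;\xi)\|\le K$ almost surely, where $K>0$. Samples are independent. Each is evaluated at finitely many points chosen before it is drawn, and is then discarded.

**Assumption 3.3 (Initialization and network).** All nodes start at $x_0$, with $F(x_0)-\inf F\le\Delta$. The mixing matrix $W$ is symmetric, doubly stochastic and supported on the network. With $J=\mathbf 1\mathbf 1^\top/n$, it satisfies $\rho=\|W-J\|_2<1$.

For $a=1/2$ these are the assumptions of Anonymous (2027), with several evaluations allowed per sample as in Arjevani et al. (2023). In both cases each $\nabla f_i$ is $L$-Lipschitz. Put $H_0=n^{-1}\sum_i\|\nabla f_i(x_0)-\nabla F(x_0)\|^2$.

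### 3.3 Cumulative Residual Variance

Define $D(x):\mathbb R^p\to L^2(\mathcal D)$ by $D(x)v=\langle v,\delta(x;\cdot)\rangle$. For a trajectory $x_0,\dots,x_{T-1}$, let
$$G_T=\sum_{t<T}D(x_t)D(x_t)^*.$$
Its nonzero eigenvalues are those of the covariance of $(\delta(x_0;\xi),\dots,\delta(x_{T-1};\xi))$ for one independent sample $\xi$. For a positive operator $G$ of finite rank, set
$$\operatorname{tail}_k(G)=\min_{\dim V\le k}\operatorname{tr}\big((I-P_V)G\big),$$
where $P_V$ is the orthogonal projection onto $V$. This is the sum of all eigenvalues except the $k$ largest. The *cumulative residual variance* is
$$\mathcal V_T^{(k)}=\mathbb E\operatorname{tail}_k(G_T).\tag{1}$$
Thus $\mathcal V_T^{(0)}$ is the cumulative variance. The minimum lies inside the expectation, so the subspace may depend on the whole realized run. It is a subspace of functions of the sample, and does not restrict the directions the noise takes in $\mathbb R^p$ over time.

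## 4 ALGORITHM

### 4.1 Method Overview

The estimator keeps a list $A=(y_1,y_2,\dots)$ of earlier iterates, called *anchors*. It predicts a sample's noise at $x_t$ from that sample's gradients at the anchors. A poor prediction is likely to raise an *alarm*, which makes $x_t$ an anchor. When the list is full, the estimator clears it and doubles its sampling budget.

The inputs are $T$, $K$, $a$, a precision parameter $B\in[2,T^2]$, and an anchor cap $r_{\max}\in\{0,1,\dots,\infty\}$. Set $\nu=K^2/B$ and $M=\lceil B(1+\log B)\rceil$. At level $j=0,1,\dots$, use
$$h=2^j\lceil B/T\rceil,\qquad b=h^{1/a},\qquad q=b/h,\qquad \mu=b\nu,$$
$$r=1+\min\Big\{r_{\max},\Big\lfloor\frac{b^2}{2B}\Big\rfloor,\Big\lfloor\frac{Th}{B}\Big\rfloor\Big\},\qquad \lambda=\frac{16T\mu}{r}.\tag{2}$$
The first level with $b\ge B$ is *terminal*.

### 4.2 Noise Prediction and Alarms

Write $g_A(\xi)$ for the stacked vector $(g(y_l;\xi))_l$. A fresh pair of samples gives
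$$z=\frac{g(x_t;\xi)-g(x_t;\xi')}{\sqrt2},\qquad \phi=\frac{g_A(\xi)-g_A(\xi')}{\sqrt2}.$$
The unknown gradients cancel, and the second moments of the noise are preserved. Starting from $\Theta_1=0$, use $b$ pairs to compute
$$\Theta_{s+1}=\Theta_s+\frac{(z_s-\Theta_s\phi_s)\phi_s^\top}{\mu b},\qquad \Theta=\frac1b\sum_{s=1}^b\Theta_s.\tag{3}$$
Using $b$ further pairs, raise an alarm with probability
$$1-\exp\Big(-\frac{q\widehat R}{3\lambda}\Big),\qquad \widehat R=\mu\|\Theta\|_F^2+\frac1b\sum_{s=b+1}^{2b}\|z_s-\Theta\phi_s\|^2.\tag{4}$$
Let $\widehat g_A$ stack the current estimates of the anchor gradients. If there is no alarm, draw $b$ more samples and set
$$u_t=\frac1b\sum_{s=1}^b\Big[g(x_t;\xi_s)-\Theta\big(g_A(\xi_s)-\widehat g_A\big)\Big].\tag{5}$$
When $A$ is empty, all terms containing $\Theta$ are zero.

### 4.3 Complete Procedure and Costs

**Algorithm 1: Residual-variance-adaptive estimator**

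Start at level $0$ with no anchors. Let $u_0$ average $M$ fresh gradients at $x_0$. For $t=1,\dots,T-1$, receive $x_t$ and proceed as follows.

1. With probability $1-1/q$, set $u_t$ to $u_{t-1}$ plus the average of $g(x_t;\xi)-g(x_{t-1};\xi)$ over $q$ fresh samples.
2. Otherwise *refresh*. At the terminal level, let $u_t$ average $b$ fresh gradients at $x_t$. At any other level, run (3) and (4), and then:
   - If there is no alarm, use (5).
   - If there is an alarm, append $x_t$ to $A$ and evaluate $M$ fresh samples at every anchor. Each anchor's estimate becomes its average over all alarm batches since its insertion, including this one. Let $u_t$ be the new anchor's estimate. If now $|A|=r$, clear $A$ and advance one level.

Each sample is evaluated at no more than $\max\{r,2\}\le r_{\max}+2$ points.

**Algorithm 2: Decentralized method**

Fix $\eta,s_\circ>0$ and $T\ge2$. Node $i$ runs its own copy of Algorithm 1 on its iterates, with $B=T\log_2T$. Starting from $w_{-1}^i=u_{-1}^i=0$ and $s_{-1}^i=s_\circ$, it computes
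$$w_t^i=\sum_{i'}W_{ii'}\big(w_{t-1}^{i'}+u_t^{i'}-u_{t-1}^{i'}\big),\qquad s_t^i=\sqrt{(s_{t-1}^i)^2+\|w_t^i\|^2},$$
$$x_{t+1}^i=\sum_{i'}W_{ii'}x_t^{i'}-\eta\,w_t^i/s_t^i.$$
The output $\widehat x$ is uniform over the iterates $x_t^i$ with $t<T$ and $i\le n$.

## 5 CONVERGENCE ANALYSIS

### 5.1 Residual-Variance-Adaptive Convergence

Call an integer $k\ge0$ *admissible* if $\kappa:=48k\log(1+B)\le r_{\max}$. Every $k$ is admissible when $r_{\max}=\infty$.

**Theorem 1 (Estimation along any trajectory).** *Under Assumptions 3.1–3.2, let each $x_t$ depend arbitrarily on the past. Algorithm 1 satisfies*
$$\sum_{t<T}\mathbb E\|u_t-\nabla f(x_t)\|^2\le200\lceil\log_2B\rceil\,T\nu+L^2\sum_{t=1}^{T-1}\mathbb E\|x_t-x_{t-1}\|^2.\tag{6}$$
*For every admissible $k$, its expected number of samples is at most*
$$C\log(1+B)\left[T+(1+\kappa)B+T\Big(\sqrt{\kappa B}+\frac{\mathcal V_T^{(k)}}{T\nu}\Big)^{a}\right],\tag{7}$$
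*where $C$ is an absolute constant.*

**Theorem 2 (Decentralized convergence).** *Under Assumptions 3.1–3.3, Algorithm 2 satisfies*
$$\mathbb E\|\nabla F(\widehat x)\|\le C_\star/\sqrt T,$$
*where $C_\star$ depends only on $L,K,\rho,\Delta,H_0,\eta,s_\circ$. Let $\mathcal V_{T,i}^{(k)}$ be (1) for the oracle and iterates of node $i$. For every admissible $k$, that node's expected number of samples is*
$$\widetilde O\Big(T\Big[1+k+\big(\sqrt{kT}+\mathcal V_{T,i}^{(k)}/K^2\big)^a\Big]\Big).\tag{8}$$

Neither theorem assumes low rank. The spectrum affects only the number of samples that the method draws.

### 5.2 Noise-Regime Rates and Query Complexity

Take $T\asymp\varepsilon^{-2}$ and $r_{\max}=\lceil48\log^2(1+B)\rceil$. Every fixed $k$ is then admissible for small $\varepsilon$, and evaluations exceed samples by only a polylogarithmic factor. Substitution in (8) gives the following.

**Corollary 1 (Noise regimes).** *Up to logarithms, the following expected numbers of gradient evaluations per node suffice for $\mathbb E\|\nabla F(\widehat x)\|\le\varepsilon$. The regime need not be known.*

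| Noise along each node's trajectory | Mean-square smooth | Smooth only |
|---|---|---|
| Arbitrary | $\varepsilon^{-3}$ | $\varepsilon^{-4}$ |
| $\mathcal V_{T,i}^{(k)}=O(\sqrt T)$ for some fixed $k$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-3}$ |
| $\mathcal V_{T,i}^{(0)}=O(1)$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

The middle row includes all bounded noise of the form $\sum_{l\le k}c_l(x)z_l(\xi)$, with unknown vector fields $c_l$ and unknown scalar factors $z_l$. The persistent oracle of Anonymous (2027) has this form.

### 5.3 Minimax Optimality

Let $n=1$. Let $\mathcal C_a(L,\Delta,K,k,\tau)$ contain the problems, in any dimension, that satisfy Assumptions 3.1–3.3 and admit a subspace $V\subset L^2(\mathcal D)$ with
$$\dim V\le k,\qquad \|(I-P_V)D(x)\|_{\mathrm{HS}}^2\le\tau\quad\text{for all }x.$$
Write $N=L\Delta/\varepsilon^2$ and $S=K^2/\varepsilon^2$.

**Theorem 3 (Optimal sample complexity).** *There is an absolute constant $C$ with the following property. Suppose $S\ge C$, $N\ge CS^{3/4}$, $1\le k\le S$ and $0\le\tau\le K^2$. The minimax expected number of fresh samples needed to guarantee $\mathbb E\|\nabla F(\widehat x)\|\le\varepsilon$ on $\mathcal C_a(L,\Delta,K,k,\tau)$ is*
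$$\widetilde\Theta\left(N\Big(\sqrt{kS}+\frac{\tau}{\varepsilon^2}\Big)^a+\min\{kS,\;NS^a\}\right).\tag{9}$$
*Gradient descent with Algorithm 1 attains this bound whenever $k$ is admissible, without using $k$ or $\tau$. The lower bound holds for every randomized algorithm that evaluates each sample at no more than $P$ points, for any finite $P$. It loses a constant factor in the first term and a factor $O(\log(PNS))$ in the second.*

For fixed $L,\Delta,K,k$, the conditions on $N$ and $S$ hold for all small $\varepsilon$. Under mean-square smoothness, the first term of (9) is of order
$$\frac{L\Delta\sqrt\tau}{\varepsilon^3}+\frac{L\Delta\,K^{1/2}k^{1/4}}{\varepsilon^{5/2}}.$$
Only the residual noise incurs the classical $\varepsilon^{-3}$ cost.

### 5.4 Proof Overview

**1. Charge errors to alarms.** The regression (3) is within a factor three of the best ridge predictor. The test (4) then bounds the error of (5) by a multiple of the alarm probability.

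**2. Control the anchor estimates.** Every alarm improves all existing anchors, so their squared errors form a harmonic sum. This controls the entire stacked error, however the trajectory adapts to it.

**3. Count alarms.** Each informative alarm doubles a determinant. A concavity argument compares that determinant with the one of the realized trajectory. Once the sampling budget is large enough, the anchor list is unlikely to fill.

**4. Hide directions in rare samples.** The hard instance splits each direction of a chain among about $k$ outcomes, each of probability about $1/\sqrt{kS}$. A constant fraction of these outcomes must be drawn again for each new direction.

## 6 CONCLUSION

With bounded noise and fresh samples, the leading principal components of the trajectory noise are polynomially cheaper than the rest of the cumulative variance. They can be learned during optimization, separately at each node, at a cost that is optimal up to logarithms in the single-node problem.

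## A COMPLETE CONVERGENCE ANALYSIS

### A.1 Notation and Preliminaries

Let $\mathbb E_t$ condition on the history before step $t$, including $x_t$, the level and the anchors. Write $e_t=u_t-\nabla f(x_t)$ and $D_t=D(x_t)$. Let $I_t$ indicate an alarm at step $t$. For the anchors present before that step, put
$$G_A=\sum_{y\in A}D(y)D(y)^*,\qquad Z_t=\nu^{-1}\big\|\widehat g_A-(\nabla f(y))_{y\in A}\big\|^2.$$
The ridge objective and its minimum are
$$R_t(\Theta)=\mathbb E_{z,\phi}\|z-\Theta\phi\|^2+\mu\|\Theta\|_F^2,\qquad R_t^*=\mu\operatorname{tr}\big(D_t^*(G_A+\mu I)^{-1}D_t\big).\tag{A.1}$$
The second formula is the usual ridge identity, applied in $L^2(\mathcal D)$ to each coordinate of $\delta(x_t;\cdot)$.

Set $\Lambda=3\lambda/q$. At most $r-1$ anchors are present before a step, and $Th\ge B$. Hence (2) gives
$$\|z\|^2\le2K^2,\qquad \|\phi\|^2\le2(r-1)K^2\le\mu b,\qquad r\le\frac{2Th}{B},\qquad \Lambda=\frac{48Th\nu}{r}\ge24K^2.\tag{A.2}$$
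There are at most $\lceil\log_2B\rceil$ nonterminal levels. At each of them, $r-1\le b/2\le B$.

### A.2 Auxiliary Lemmas

**Lemma A.1 (Regression).** *Given the history and a nonterminal refresh, $\mathbb E R_t(\Theta)\le3R_t^*$.*

*Proof.* Let $\Theta_*$ minimize $R_t$. Put $\alpha_s=(\Theta_*-\Theta_s)\phi_s$ and $\beta_s=z_s-\Theta_*\phi_s$. Expanding (3) and using $\|\phi_s\|^2\le\mu b$ gives
$$\mu\|\Theta_{s+1}-\Theta_*\|_F^2-\mu\|\Theta_s-\Theta_*\|_F^2\le\frac{-2\langle\alpha_s+\beta_s,\alpha_s\rangle+\|\alpha_s+\beta_s\|^2}{b}=\frac{\|\beta_s\|^2-\|\alpha_s\|^2}{b}.$$
Sum from $\Theta_1=0$ and take expectations. This yields
$$\frac1b\sum_{s=1}^b\mathbb E\|\alpha_s\|^2\le R_t^*,\qquad \mu\,\mathbb E\|\Theta_s-\Theta_*\|_F^2\le R_t^*\quad(s\le b).$$
The function $R_t$ is quadratic with minimizer $\Theta_*$, and $\phi_s$ is independent of $\Theta_s$. Therefore
$$\mathbb E R_t(\Theta_s)=R_t^*+\mathbb E\|\alpha_s\|^2+\mu\,\mathbb E\|\Theta_s-\Theta_*\|_F^2.$$
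Average over $s$ and use convexity. □

**Lemma A.2 (Alarm probability).** *Given also $\Theta$, the probability $\pi$ of an alarm satisfies*
$$\pi\le R_t(\Theta)/\Lambda,\qquad (1-\pi)R_t(\Theta)\le2\Lambda\pi.$$
*Consequently $\mathbb E_tI_t\le R_t^*/\lambda$.*

*Proof.* The first inequality follows from $1-e^{-x}\le x$ and $\mathbb E\widehat R=R_t(\Theta)$.

For the second, put $c=\mu\|\Theta\|_F^2/\Lambda$ and $Y=\|z-\Theta\phi\|^2/(b\Lambda)$. Then $c+b\,\mathbb EY=R_t(\Theta)/\Lambda$. By (A.2), $Y\le1+2c$, so
$$1-e^{-Y}\ge\frac{Y}{1+Y}\ge\frac{Y}{2+2c}.$$
Since $1-\pi=e^{-c}(\mathbb Ee^{-Y})^b$, it follows that
$$\frac1{1-\pi}\ge\exp\Big(c+\frac{b\,\mathbb EY}{2+2c}\Big)\ge(1+c)\Big(1+\frac{b\,\mathbb EY}{2+2c}\Big)\ge1+\frac{R_t(\Theta)}{2\Lambda}.$$
This rearranges to the claim. Finally, a refresh has probability $1/q$, so Lemma A.1 gives $\mathbb E_tI_t\le3R_t^*/(q\Lambda)=R_t^*/\lambda$. □

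For a fixed nonterminal level $j$, let $\mathcal T_j$ be the random set of steps taken at that level.

**Lemma A.3 (Anchor estimates).** $\ \mathbb E\sum_{t\in\mathcal T_j}I_t(1+Z_t)\le2r$.

*Proof.* For $l\le s$, let $X_{l,s}$ be the average noise at the $l$th anchor in the $s$th alarm batch of this level. Set it to zero if that alarm never occurs. The anchor and the alarm are determined before the batch is drawn. For fixed $l$, the $X_{l,s}$ are therefore martingale differences with second moments at most $K^2/M$.

Suppose alarm number $v+1$ occurs, where $0\le v<r$. The value of $Z_t$ at that step is
$$\frac1\nu\sum_{l=1}^{v}\Big\|\frac1{v-l+1}\sum_{s=l}^{v}X_{l,s}\Big\|^2.$$
This expression is defined and nonnegative on every run. By orthogonality, its expectation is at most
$$\frac BM\sum_{l=1}^v\frac1{v-l+1}\le\frac{B(1+\log B)}{M}\le1.$$
Sum over the $r$ possible values of $v$. □

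Let $p_j$ be the probability that level $j$ is reached, and put $G^{(j)}=\sum_{t\in\mathcal T_j}D_tD_t^*$.

**Lemma A.4 (Number of alarms).**
$$\mathbb E\sum_{t\in\mathcal T_j}I_t\le\frac{r\,p_j}{16}+3\,\mathbb E\log\det\big(I+G^{(j)}/\lambda\big).$$

*Proof.* Call a step *large* if $R_t^*\ge\mu$. By Lemma A.2, the other steps contribute at most $p_jT\mu/\lambda=rp_j/16$.

Set $\omega_t=\lambda/R_t^*$ at large steps and $\omega_t=0$ otherwise. Then $\omega_t\le\lambda/\mu$ and $\mathbb E_t[I_t\omega_t]\le1$. Summing over the steps $s<t$ of this level, define
$$H_t=\sum_sD_sD_s^*,\qquad \widehat H_t=\sum_sI_s\omega_sD_sD_s^*.$$
For $t\in\mathcal T_j$ we have $\widehat H_t\preceq(\lambda/\mu)G_A$. At a large step, (A.1) therefore gives
$$\omega_t\operatorname{tr}\big(D_t^*(\widehat H_t+\lambda I)^{-1}D_t\big)\ge\omega_tR_t^*/\lambda=1.$$
Recall that $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$. By the determinant lemma, each alarm at a large step at least doubles $\det(I+\widehat H_t/\lambda)$. The number of these alarms is thus at most $\Phi_T/\log2$, where
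$$\Phi_t=\log\det\big(I+(H_t+\widehat H_t)/\lambda\big).$$

Whether $t\in\mathcal T_j$ is known before step $t$. On that event,
$$\Phi_{t+1}-\Phi_t=\log\det\Big(I+(1+I_t\omega_t)D_t^*(\lambda I+H_t+\widehat H_t)^{-1}D_t\Big).$$
This is increasing and concave in $I_t\omega_t$. Apply Jensen's inequality, drop $\widehat H_t$, and use $\log(1+2x)\le2\log(1+x)$ to obtain
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\le2\log\det\big(I+D_t^*(\lambda I+H_t)^{-1}D_t\big).$$
The right sides telescope on every run to $2\log\det(I+G^{(j)}/\lambda)$. Since $2/\log2<3$, the lemma follows. □

### A.3 Proof of the Estimation Theorem

**Error bound.** Let $q_t,r_t$ be the parameters in force at step $t$. There are three kinds of step.

- At an increment step, $q_{t+1}=q_t$. The conditional mean of $\|e_t\|^2$ is at most $\|e_{t-1}\|^2+L^2\|x_t-x_{t-1}\|^2/q_t$. Such steps occur only when $a=1/2$.
- At an alarm or a terminal refresh, the conditional mean is at most $\nu$. Also $q_{t+1}\le2q_t$, and $q_{t+1}$ is determined before the batch is drawn.
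- When (5) is used, $q_{t+1}=q_t$. Given $\Theta$, the conditional mean is at most
$$\frac1b\,\mathbb E_{z,\phi}\|z-\Theta\phi\|^2+\|\Theta\|_F^2\,\nu Z_t\le(1+Z_t)\frac{R_t(\Theta)}{b}.$$

Given a nonterminal refresh and $\Theta$, the last case has probability $1-\pi$. Apply Lemma A.2, noting that $\pi$ has mean $q_t\mathbb E_tI_t$ and that $2\Lambda q/b=96T\nu/r$. This gives
$$\mathbb E_t\big[q_{t+1}\|e_t\|^2\big]\le(q_t-1)\|e_{t-1}\|^2+L^2\|x_t-x_{t-1}\|^2+2\nu+\frac{96T\nu}{r_t}(1+Z_t)\,\mathbb E_tI_t.$$
Sum over $1\le t<T$. The initial term satisfies $q_1\mathbb E\|e_0\|^2\le T\nu$, because $B\le T^2$. By Lemma A.3, each nonterminal level contributes at most $192T\nu$ through the last term. Since $3+192\lceil\log_2B\rceil\le200\lceil\log_2B\rceil$, we obtain (6).

**Sample bound.** Now index parameters by level. Let $j_*$ be the first level that is terminal or has $r\ge\kappa$. Since $k$ is admissible, (2) gives
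$$h_{j_*}\le\lceil B/T\rceil+2(2\kappa B)^{a/2}+2\kappa B/T.\tag{A.3}$$
At a nonterminal level, $\operatorname{tr}G^{(j)}/\lambda\le rB/(16b)\le B$. Separating the $k$ largest eigenvalues yields
$$\mathbb E\log\det(I+G^{(j)}/\lambda)\le p_j\,k\log(1+B)+\mathbb E\operatorname{tail}_k(G^{(j)})/\lambda.$$
Leaving a level requires $r$ alarms, and $r$ is nondecreasing in the level. For nonterminal $j\ge j_*$, Lemma A.4 and Markov's inequality therefore give
$$p_{j+1}\le\frac{p_j}{8}+\frac{3\,\mathbb E\operatorname{tail}_k(G^{(j)})}{16\,T\nu\,b_j}.$$
Using the optimal subspace of $G_T$ at every level shows that $\sum_j\operatorname{tail}_k(G^{(j)})\le\operatorname{tail}_k(G_T)$. Also $b_{j+1}\le4b_j$. Hence the finite sum $\Sigma=\sum_{j\ge j_*}b_jp_j$ satisfies
$$\Sigma\le b_{j_*}+\frac\Sigma2+\frac{3\mathcal V_T^{(k)}}{4T\nu}.$$
Let $b_{\rm end},h_{\rm end}$ be the final parameters. Then $\mathbb Eb_{\rm end}\le b_{j_*}+\Sigma$, and Jensen's inequality gives
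$$\mathbb Eh_{\rm end}\le(\mathbb Eb_{\rm end})^a\le3h_{j_*}+2\big(\mathcal V_T^{(k)}/(T\nu)\big)^a.\tag{A.4}$$

Apart from alarm batches, a step uses at most $q+5b/q\le6h$ samples in conditional expectation. By (A.2), the alarm batches of one level use at most $rM\le2Th(2+\log B)$ samples. The initial batch uses at most $Th_0(2+\log B)$. Since $h$ doubles between levels, the expected total is at most $(16+5\log B)\,T\,\mathbb Eh_{\rm end}$. Combining this with (A.3) and (A.4) proves (7). □

### A.4 Proof of the Decentralized Theorem

Substituting $B=T\log_2T$ in (7) gives (8). It remains to bound the gradient norm.

For an array $y=(y_t^i)$, write $|y|^2=n^{-1}\sum_i\sum_{t<T}\|y_t^i\|^2$. Constants $C$ below depend only on the quantities listed in Theorem 2. Put
$$d_t^i=\eta w_t^i/s_t^i,\qquad m_t^i=x_{t+1}^i-x_t^i,\qquad \bar s=n^{-1}\sum_is_{T-1}^i.$$
We have $\|w_t^i\|^2/(s_t^i)^2\le2\log(s_t^i/s_{t-1}^i)$. Summation and Jensen's inequality give
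$$|d|^2\le2\eta^2\log(\bar s/s_\circ).\tag{A.5}$$

The disagreements obey
$$(I-J)x_{t+1}=(W-J)(I-J)x_t-(I-J)d_t,$$
$$(I-J)w_t=(W-J)(I-J)(w_{t-1}+u_t-u_{t-1}),$$
and $\bar w_t=\bar u_t$. Young's convolution inequality and $\|W-I\|_2\le2$ yield
$$|x-\bar x|\le\frac{|d|}{1-\rho},\qquad |m|\le\frac{3|d|}{1-\rho},\qquad |w-\bar u|\le\frac{\sqrt{H_0}+L|m|+2|e|}{1-\rho}.$$
Also $|\bar u-\nabla F(\bar x)|\le|e|+L|x-\bar x|$. Thus
$$|w-\nabla F(\bar x)|\le C(1+|d|+|e|).\tag{A.6}$$

Apply smoothness to $\bar x_{t+1}=\bar x_t-\bar d_t$ and sum over $t$. Since $\langle w_t^i,d_t^i\rangle\ge\eta(s_t^i-s_{t-1}^i)$,
$$\eta(\bar s-s_\circ)\le\Delta+|w-\nabla F(\bar x)|\,|d|+\tfrac L2|d|^2\le C(1+|d|^2+|e|^2).$$
Because $\lceil\log_2B\rceil\le3\log_2T$, Theorem 1 gives $\mathbb E|e|^2\le600K^2+L^2\mathbb E|m|^2$. It follows that $\mathbb E\bar s\le C(1+\mathbb E|d|^2)$, which is finite since $|d|^2\le\eta^2T$. By (A.5) and Jensen's inequality,
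$$\mathbb E\bar s\le C\big(1+\log(\mathbb E\bar s/s_\circ)\big).$$
Hence $\mathbb E\bar s$, $\mathbb E|d|^2$ and $\mathbb E|e|^2$ are bounded independently of $T$. Finally, Cauchy–Schwarz gives
$$\frac1{nT}\sum_{i,t}\|\nabla F(x_t^i)\|\le\frac{\bar s+|w-\nabla F(\bar x)|+L|x-\bar x|}{\sqrt T}.$$
Take expectations and use (A.6). □

## B COMPLETE MINIMAX ANALYSIS

### B.1 Upper Bound

Choose $B=\Theta(S\log S)$ so that $200\lceil\log_2B\rceil\nu\le\varepsilon^2/2$, and let $T=\lceil\max\{8N,\sqrt B\}\rceil$. Run $x_{t+1}=x_t-u_t/(2L)$. Smoothness gives
$$F(x_{t+1})\le F(x_t)-\frac{\|\nabla F(x_t)\|^2}{4L}-\frac L2\|x_{t+1}-x_t\|^2+\frac{\|e_t\|^2}{4L}.$$
Sum and apply (6). The negative displacement term absorbs the last term of (6), so
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\frac{4L\Delta}{T}+\frac{\varepsilon^2}{2}\le\varepsilon^2.$$
Output a uniformly chosen iterate. On the class, $\mathcal V_T^{(k)}\le T\tau$ and $\mathcal V_T^{(0)}\le TK^2$. Applying (7) at $k$ and at $0$ gives the bounds
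$$\widetilde O\big(kS+N(\sqrt{kS}+\tau/\varepsilon^2)^a\big)\qquad\text{and}\qquad\widetilde O(NS^a).$$
Their minimum is bounded by (9).

### B.2 The Hard Instance

Fix positive integers $\ell,d,p_0$ and a real number $m\ge d$. From now on, $x=(x_1,\dots,x_\ell)$ denotes one point with $\ell$ blocks in $\mathbb R^{p_0}$.

Draw independent vectors $\gamma_{t,j}\sim\mathcal N(0,I/p_0)$ for $t\le\ell$ and $j\le d$. The hidden direction of block $t$ is $v_t=d^{-1/2}\sum_j\gamma_{t,j}$. A sample $\xi$ equals each $j\in\{1,\dots,d\}$ with probability $1/m$, and equals $0$ otherwise. Set
$$\widehat v_t(j)=\frac m{\sqrt d}\gamma_{t,j},\qquad \widehat v_t(0)=0,$$
so that $\mathbb E_\xi\widehat v_t(\xi)=v_t$. Call the instance *regular* if every $\gamma_{t,j}$ and every $v_t$ has norm at most $2$.

Fix three scalar functions on $[0,\infty)$:

- $\chi$ is smooth and nonincreasing, equals $1$ on $[0,1/8]$, and vanishes on $[1/4,\infty)$.
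- $\omega$ vanishes on $[0,1/4]$, equals $1$ on $[1/2,\infty)$, and is linear in between.
- $\varrho$ is smooth, is the identity on $[0,3]$, is eventually constant, and satisfies $0\le\varrho'\le1$ and $\varrho\le4$.

Let $\psi(y)=\varrho(\|y\|)y/\|y\|$, with $\psi(0)=0$. Its Jacobian $\psi'$ has norm at most $1$ and a dimension-free Lipschitz constant. Define
$$\Gamma_0=1,\qquad \Gamma_t(x)=\chi(\|x_t-v_t\|),\qquad \Omega_t(x)=\min_{t'\ge t}\omega(\|x_{t'}-v_{t'}\|).$$
The objective and oracle are
$$F(x)=\frac12\|x\|^2-\sum_{t=1}^\ell\Gamma_{t-1}(x)\big(8+\langle v_t,\psi(x_t)\rangle\big),\tag{B.1}$$
$$g(x;\xi)=\nabla F(x)-\sum_{t=1}^\ell\Omega_t(x)\,\nabla\Big[\Gamma_{t-1}(x)\big\langle\widehat v_t(\xi)-v_t,\psi(x_t)\big\rangle\Big].\tag{B.2}$$
The oracle is unbiased, and the starting point is $0$.

**Lemma B.1 (Regular instances).** *There is an absolute constant $C_0\ge1$ such that every regular instance has the following properties.*

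1. *$F$ is $C_0$-smooth, and $F(0)-\inf F\le16\ell$.*
2. *If $\|x_\ell-v_\ell\|>1/8$, then $\|\nabla F(x)\|>1/8$.*
3. *$\|\delta\|\le C_0m/\sqrt d$ and $\mathbb E\|\delta\|^2\le C_0^2m$. The mean-square smoothness constant is at most $C_0\sqrt m$.*
4. *The ranges of all $D(x)$ lie in one subspace of dimension at most $\min\{d,\ell p_0\}$.*

*Proof.* (1) Each summand of (B.1) lies in $[0,16]$, has a bounded Hessian, and involves at most two adjacent blocks.

(2) Let $t$ be the first block with $\|x_t-v_t\|>1/8$. Then $\Gamma_{t-1}(x)=1$, and
$$\nabla_{x_t}F=x_t-\psi'(x_t)^\top v_t+\alpha(x_t-v_t)$$
for some $\alpha\ge0$, because $\chi'\le0$. If $\|x_t\|\le3$, this equals $(1+\alpha)(x_t-v_t)$. Otherwise $\alpha=0$, and the norm exceeds $3-2=1$.

(3) Summand $t$ of (B.2) vanishes unless all blocks $t'\ge t$ are farther than $1/4$ from their hidden directions. For $t>1$, it also vanishes unless block $t-1$ is within $1/4$ of its own. So at most one summand is nonzero at any point, and at most two enter a comparison between two points.

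Each summand is a matrix function of $x$ applied to $\widehat v_t-v_t$. That function is bounded and Lipschitz in operator norm, with absolute constants. The claims now follow from $\|\widehat v_t-v_t\|\le4m/\sqrt d$ and $\mathbb E\|\widehat v_t-v_t\|^2\le4m$.

(4) Each noise coordinate is a centered function on at most $d+1$ outcomes. It is also a linear combination of the $\ell p_0$ coordinates of the vectors $\widehat v_t-v_t$. □

**Lemma B.2 (Slow progress).** *Let $Q=\lfloor\ell m/16\rfloor\ge1$ and $p_0\ge11\log\big(8\ell(P(Q+1)+d+1)\big)$. Consider an algorithm that evaluates each sample at no more than $P$ points. If it uses at most $Q/4$ samples in expectation on every regular instance, then $\mathbb E\|\nabla F(\widehat x)\|>1/16$ on some regular instance.*

*Proof.* Say that $x$ *hits* block $t$ if $\|x_t-v_t\|<1/2$. Suppose $x$ hits no block $t'\ge t$. Then the summands after $t$ vanish in both (B.1) and (B.2). Since $\Omega_t(x)=1$, the two $t$th summands combine to replace $v_t$ by $\widehat v_t(\xi)$. The earlier weights $\Omega_{t'}$ depend only on blocks before $t$. Thus $g(x;\xi)$ is given by a formula $g^{(t)}(x;\xi)$ that uses only $x$, $\xi$, $\widehat v_t(\xi)$ and the vectors $\gamma_{t',j}$ with $t'<t$.

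Truncate the algorithm after $Q$ samples, and treat its output as one further query. Simulate it in stages $1,\dots,\ell$. During stage $t$, answer with $g^{(t)}$, and end the stage after $\lceil d/2\rceil$ nonzero samples. The expected number of nonzero samples is at most $Qd/m\le\ell d/16$. By Markov's inequality, all stages finish with probability at most $1/8$.

Condition on the sample sequence and the algorithm's seed. A simulated query in stage $t$ depends on at most $d/2$ of the vectors $\gamma_{t,j}$, and on no later block. Given the vectors on which it depends, each $v_{t'}$ with $t'\ge t$ is an isotropic Gaussian with covariance at least $I/(2p_0)$. Such a Gaussian gives the most mass to a ball when the ball is centered at its mean. The query therefore hits block $t'$ with probability at most
$$\Pr\big(\|\mathcal N(0,I_{p_0})\|^2\le p_0/2\big)\le(\sqrt e/2)^{p_0/2}\le e^{-p_0/11}.$$
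Each of the $\ell(d+1)$ regularity conditions also fails with probability at most $e^{-p_0/11}$. By the choice of $p_0$, all these events together have probability at most $1/8$.

So with probability at least $3/4$, the instance is regular, the stages do not finish, and no query hits a block at or beyond its stage. On this event, induction shows that the real and simulated runs coincide. Lemma B.1 then shows that the output has gradient norm above $1/8$.

Hence some regular instance makes the truncated algorithm fail with probability at least $3/4$. On that instance, truncation changes the output with probability at most $1/4$. The original algorithm thus has gradient norm above $1/8$ with probability at least $1/2$. □

### B.3 Proof of the Lower Bound

Put $\beta=16C_0\varepsilon m^{1-a}/L$. Rescale the objective to $16\varepsilon\beta F(x/\beta)$ and the oracle to $16\varepsilon g(x/\beta;\xi)$. Assumption 3.1 then holds. With $c_0=(4096C_0^2)^{-1}$, Lemma B.1 shows that the gap is at most $\Delta$ and the noise is at most $K$ whenever
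$$\ell\le c_0Nm^{a-1},\qquad m^2\le c_0dS.\tag{B.3}$$
The variance is at most $\varepsilon^2m/c_0$. By Lemma B.2, accuracy $\varepsilon$ requires $\Omega(\ell m)$ samples in expectation.

Let $\ell_m=\lfloor c_0Nm^{a-1}\rfloor$. We use three choices of parameters, all satisfying (B.3) and $d\le m\le S$. A single $p_0=\Theta(\log(PNS))$ works for all three. For a large enough constant $C$ in Theorem 3, each has $\ell\ge1$ and $\ell m\ge16$.

1. **Rare outcomes.** Take $d=\min\{k,\lfloor c_0S\rfloor\}$, $m=\sqrt{c_0dS}$ and $\ell=\ell_m$. The rank is at most $k$. The lower bound is $\Omega(N(kS)^{a/2})$.

2. **Residual noise.** Take $d=m=\lfloor c_0\tau/\varepsilon^2\rfloor$ and $\ell=\ell_m$. The whole variance is at most $\tau$. The lower bound is $\Omega(N(\tau/\varepsilon^2)^a)$. If this $d$ is zero, the first choice already implies that bound.

3. **Successive components.** For $k\ge p_0$, take $d=m=\lfloor c_0S\rfloor$ and $\ell=\min\{\lfloor k/p_0\rfloor,\ell_m\}$. The rank is at most $\ell p_0\le k$. The lower bound is $\Omega(\min\{kS/p_0,NS^a\})$. For $k<p_0$, the first choice implies that bound, since $kS/p_0\le S\le N(kS)^{a/2}$.

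All three families lie in $\mathcal C_a(L,\Delta,K,k,\tau)$. The largest of the three bounds is at least a third of their sum, which proves Theorem 3. □

## C SCOPE AND COMPARISON UNITS

Theorem 3 counts fresh samples, as do the lower bounds of Arjevani et al. (2023). Its lower bound also applies to gradient evaluations. With the smallest admissible cap, our upper bound on evaluations is larger by a factor $\widetilde O(k)$. The evaluation complexity is therefore settled up to logarithms for fixed or polylogarithmic $k$, but its dependence on large $k$ is not. Arithmetic and memory for the regression are not counted.

Unlike the method of Anonymous (2027), Algorithm 2 takes the horizon and an upper bound $K$ on the noise as inputs. We do not prove linear speedup in $n$. The lower bound lets the dimension grow with $1/\varepsilon$, and it does not cover methods that store samples and return to them at later iterates.
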